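\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amsthm,amssymb,dsfont,framed,cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\one}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\De}{\mathcal{D}_{\boldsymbol{e}}}
\newcommand{\Tcl}{T_{\operatorname{cl}}}
\newcommand{\cg}{\operatorname{cg}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Observational entropy, nearly commuting states, and quantum discord:
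dimension-independent bounds in trace distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The states whose observational entropy, for a given measurement, equals their von Neumann entropy commute with each other. Here we show that this fact is stable, with constants that do not depend on the (finite) dimension. From any POVM we construct a random orthonormal basis such that dephasing an arbitrary state in it changes the state, in expected trace distance, by at most five times the square root of its entropy gap. For a general invertible prior, states that lose at most $\varepsilon$ of relative entropy are changed by at most $20\varepsilon^{1/4}$ in expectation, with a random basis that also depends on the prior and on $\varepsilon$. Both bounds allow a quantum memory, and both exponents are optimal. As a consequence, every bipartite state with quantum discord $\delta$ is within trace distance $20\delta^{1/4}$ of a classical-quantum state, and every ensemble that nearly attains Holevo's bound is on average close to a commuting one. The discord bound extends, with constant $30$, to regularized discord. In contrast, closeness in trace distance between states and their coarse-grained versions implies no dimension-independent bound of this kind.
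\end{abstract}

\section{Introduction}

Von Neumann based his macroscopic entropy on a hypothesis: the quantities accessible to a macroscopic observer can be replaced, at little cost, by commuting ones~\cite{vN29,vN55}. Its modern descendant, observational entropy $S_\C(\rho)$~\cite{SDA,ST}, does without this hypothesis, since the coarse-graining $\C$ may be any POVM. One would like to know whether commutativity nevertheless reappears for the states that such an observer describes well, namely, those whose observational entropy is close to their von Neumann entropy $S(\rho)$.

Buscemi, Schindler, and \v{S}afr\'anek~\cite{BSS} gave the gap between the two entropies a quantitative meaning, by proving that
\begin{equation}\label{eq:BSS}
S_\C(\rho)-S(\rho)\ge D(\rho\|\rho_{\cg})\;,
\end{equation}
where $\rho_{\cg}$ is the state retrodicted from the measurement statistics. When the gap is exactly zero, much more is known. Such states are combinations of the projectors of a single projective measurement, and a similar structure theorem holds for arbitrary invertible priors~\cite[Theorem~4.2]{NWKB}. The same passage from an entropic equality to commutativity occurs in three basic results of quantum information theory: the equality condition in Holevo's bound~\cite{Holevo}, the characterization of states with zero discord~\cite{OZ,HV,LS}, and the no-broadcasting theorems~\cite{BCFJS,PHH,LS}.

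For a small but nonzero gap, the available dimension-independent results assert \emph{recoverability}, as~\eqref{eq:BSS} does. Seshadreesan and Wilde~\cite{SW} showed that a state of small discord is approximately fixed by a measure-and-prepare channel. Related bounds concern Holevo's inequality~\cite{Wilde} and broadcasting~\cite{Piani,LW}. Recoverability and structure can be far apart, however. States of small conditional mutual information are approximately recoverable, yet they can be far from all quantum Markov chains~\cite{ILW,CSW}, so that stability bounds for that problem must depend on the dimension~\cite{SBD}. For a macroscopic system, such a dependence is a serious limitation.

In this paper we show that commutativity is stable uniformly in the dimension. For every POVM we construct a random orthonormal basis $\be$, with dephasing channel $\De$, such that
\begin{equation}\label{eq:intro1}
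S_\C(\rho)-S(\rho)\ge\frac1{25}\Big[\E\,T\big(\rho,\De(\rho)\big)\Big]^2
\end{equation}
for all states $\rho$, where $T$ is the trace distance. The distribution of the basis does not depend on $\rho$. In this averaged sense, von Neumann's hypothesis follows from the smallness of the entropy gap. The extension to general priors gives a Pinsker-type inequality for the quantum discord $\delta$,
\begin{equation}\label{eq:intro2}
\delta(\rho_{AB})\ge\Big[\frac1{20}\min_{\be}T\big(\rho_{AB},(\De\otimes\mathsf{id})(\rho_{AB})\big)\Big]^4\;,
\end{equation}
in which the fourth power cannot be lowered. To our knowledge, no dimension-independent bound of either kind was known, with any exponent.

The main difficulty is to obtain \emph{one orthonormal basis} that serves arbitrarily many states. Hilbert--Schmidt theorems on almost commuting matrices~\cite{FK,BK} concern tuples of a given length with bounded operator norm. The simulation of POVMs by projective measurements due to Kotowski and Oszmaniec~\cite{KO} is dimension-independent, but it adds a fixed amount of noise, whereas our error must vanish with the gap. We orthogonalize a random sequence of POVM vectors, distributed as if the measurement were performed on $d$ fermions filling the $d$-dimensional Hilbert space. Orthogonalizing overlapping wave packets was von Neumann's own proposal~\cite{vN55}, and the sampling rule is familiar from determinantal processes and volume sampling~\cite{HKPV,DRVW}. Our contribution at this step is an estimate showing that the procedure approximately diagonalizes any operator that the POVM measures accurately.

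Notation is fixed in Section~\ref{sec:def}. Section~\ref{sec:uniform} establishes~\eqref{eq:intro1} as Theorem~\ref{thm:uniform}. Section~\ref{sec:prior} treats general priors (Theorem~\ref{thm:prior}), discord, and Holevo's bound. Section~\ref{sec:two} extends the result to two quantum observers and to regularized discord. Section~\ref{sec:opt} shows that the exponents are optimal, and that recoverability in trace distance cannot replace the entropic assumption.

\section{Definitions and notation}\label{sec:def}

All systems are finite-dimensional and logarithms are natural. The observed system $A$ has dimension $d$, and $u=\one/d$. A second system $B$, possibly trivial, serves as a quantum memory. Operators and channels on $A$ are extended to $AB$ by the identity. We use the Schatten norms $\|\cdot\|_p$, the trace distance $T(\rho,\omega)=\frac12\|\rho-\omega\|_1$, the fidelity $F(\rho,\omega)=\|\sqrt\rho\sqrt\omega\|_1\ge1-T(\rho,\omega)$, and the relative entropy $D(\rho\|\omega)=\Tr[\rho(\ln\rho-\ln\omega)]$.

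A \emph{coarse-graining} $\C$ is a finite POVM $\{\Pi_i\}$ on $A$, with zero elements discarded. We identify it with the measurement channel $\M(\bullet)=\sum_i\Tr[\Pi_i\,\bullet]\,|i\rangle\langle i|$. With $p_i=\Tr[\Pi_i\rho]$ and $V_i=\Tr\Pi_i$, the observational entropy and the coarse-grained state are
\[
S_\C(\rho)=-\sum_ip_i\ln\frac{p_i}{V_i}\;,\qquad \rho_{\cg}=\sum_i\frac{p_i}{V_i}\,\Pi_i\;.
\]

For an orthonormal basis $\be=(e_1,\dots,e_d)$ of $A$, we put $E_j=|e_j\rangle\langle e_j|$ and
\[
\De(\rho)=\sum_jE_j\,\rho\,E_j\;.
\]
When $B$ is trivial, this is the coarse-grained state of the projective measurement $\{E_j\}$. A state on $AB$ is \emph{classical-quantum} if it is fixed by some $\De$. The quantity
\[
\Tcl(\rho)=\min_{\be}T\big(\rho,\De(\rho)\big)
\]
is therefore an upper bound on the trace distance from $\rho$ to the classical-quantum states. A \emph{random basis} is a finitely supported probability distribution on orthonormal bases of $A$. No ancilla is involved.

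A \emph{prior} is an invertible state $\gamma$ on $A$. Given a channel $\N$ on $A$, we write $\gamma'=\N(\gamma)$ and restrict the output space to the support of $\gamma'$, which contains the supports of all outputs. The Petz recovery channel~\cite{Petz} is
$\widetilde\N(\bullet)=\gamma^{1/2}\N^\dag(\gamma'^{-1/2}\bullet\gamma'^{-1/2})\gamma^{1/2}$.

\section{Observational entropy's stability inequality}\label{sec:uniform}

The following quantity adds a memory to the observational deficit of~\cite{Bai,NWKB}.

\begin{definition}[Deficit]
The deficit of a state $\rho$ on $AB$, for a channel $\N$ on $A$ and a prior $\gamma$, is
\[
\Delta_{\N,\gamma}(\rho)=D(\rho\|\gamma\otimes\one_B)-D\big(\N(\rho)\|\N(\gamma)\otimes\one_B\big)\ge0\;.
\]
\end{definition}

Without memory, $\Delta_{\M,u}(\rho)=S_\C(\rho)-S(\rho)$.

\begin{framed}
\begin{theorem}[Stability inequality]\label{thm:uniform}
For every coarse-graining $\C$ there is a random basis $\be$, depending only on $\C$, such that for every memory $B$ and every state $\rho$ on $AB$,
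\[
\E\,T\big(\rho,\De(\rho)\big)\le5\sqrt{\Delta_{\M,u}(\rho)}\;.
\]
In particular, for states on $A$ the right-hand side is $5\sqrt{S_\C(\rho)-S(\rho)}$.
\end{theorem}
\end{framed}

\begin{remark}
Consider an ensemble $\{w_x,\rho_x\}$, of any size, whose average entropy gap is $\varepsilon$. By concavity of the square root, at least one realization of the basis satisfies $\sum_xw_xT(\rho_x,\De(\rho_x))\le5\sqrt\varepsilon$, and the states $\De(\rho_x)$ commute. The average over $x$ cannot be replaced by a maximum (Theorem~\ref{thm:opt}).
\end{remark}

\begin{remark}
The theorem concerns trace distance. For the entropy gap of the new projective coarse-graining, it can be combined with the converse bound in~\cite[Theorem~3]{BSS}, at the price of a factor $\ln d$. Also, the new measurement need not be a post-processing of $\C$.
\end{remark}

The proofs pass through a quadratic version of the deficit.

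\begin{definition}[Quadratic deficit]
For Hermitian $X$ on $AB$, let
\[
\widehat X=\gamma^{1/4}X\gamma^{1/4}\;,\qquad \K(X)=\gamma'^{-1/4}\N(\widehat X)\gamma'^{-1/4}\;,\qquad
Q_{\N,\gamma}(X)=\|X\|_2^2-\|\K(X)\|_2^2\;.
\]
\end{definition}

We record three elementary properties. First, by direct substitution,
\begin{equation}\label{eq:similar}
\gamma^{1/4}\,\K^\dag\K(X)\,\gamma^{1/4}=\widetilde\N\N(\widehat X)\;.
\end{equation}
Thus $\K^\dag\K$ is similar to a channel, so its spectrum lies in $[0,1]$ and $Q_{\N,\gamma}\ge0$.

Second, expand $X=\sum_\alpha X_\alpha\otimes b_\alpha$ in a Hilbert--Schmidt orthonormal basis of Hermitian operators $b_\alpha$ on $B$. The $X_\alpha$ are Hermitian, and for any operators $L,L'$ on $A$,
\begin{equation}\label{eq:memory}
Q_{\N,\gamma}(X)=\sum_\alpha Q_{\N,\gamma}(X_\alpha)\;,\qquad\|LXL'\|_2^2=\sum_\alpha\|LX_\alpha L'\|_2^2\;.
\end{equation}
Inequalities between such quadratic forms therefore need only be proved without memory.

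Third, for a measurement and for $X$ on $A$,
\begin{equation}\label{eq:QM}
Q_{\M,\gamma}(X)=\|X\|_2^2-\sum_i\frac{(\Tr[\Pi_i\widehat X])^2}{q_i}\;,\qquad q_i=\Tr[\Pi_i\gamma]\;.
\end{equation}
By the Cauchy--Schwarz inequality, splitting the $\Pi_i$ into rank-one elements does not increase this quantity. For rank-one elements $\Pi_i=|v_i\rangle\langle v_i|$ and the uniform prior, it becomes
\begin{equation}\label{eq:residual}
Q_{\M,u}(X)=\sum_i\min_{c\in\mathbb R}\|(X-c)v_i\|^2\;.
\end{equation}

The link with entropy is the next lemma. Its proof, in Appendix~\ref{app:entropy}, applies Harnack's inequality to an analytic family of the kind introduced in~\cite{Wilde,JRSWW}.

\begin{lemma}\label{lem:entropy}
For every channel $\N$, prior $\gamma$, and state $\rho$ on $AB$, we have
$Q_{\N,\gamma}(\sqrt\rho)\le\frac4\pi\Delta_{\N,\gamma}(\rho)$.
\end{lemma}

By~\eqref{eq:residual}, a small entropy gap makes the $v_i$ approximate eigenvectors of $\sqrt\rho$ on average. They may, however, be arbitrarily numerous and far from orthogonal. The central step is to turn them into a basis.

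\begin{lemma}[Orthogonalization]\label{lem:round}
For every measurement $\M$ there is a random basis such that, for every memory $B$ and every state $\rho$ on $AB$,
\[
\E\,T\big(\rho,\De(\rho)\big)\le4\sqrt{Q_{\M,u}(\sqrt\rho)}\;.
\]
\end{lemma}

\begin{proof}
We may assume $\Pi_i=|v_i\rangle\langle v_i|$. Write $Q=Q_{\M,u}$.

\emph{The basis.} Put $P_0=0$. Given a projector $P_{k-1}$ of rank $k-1$, with complement $P_{k-1}^\perp$, choose $i_k=i$ with probability $\|P_{k-1}^\perp v_i\|^2/(d-k+1)$, and set
\[
e_k=\frac{P_{k-1}^\perp v_{i_k}}{\|P_{k-1}^\perp v_{i_k}\|}\;,\qquad P_k=P_{k-1}+E_k\;.
\]
Since $\sum_i|v_i\rangle\langle v_i|=\one$, the probabilities sum to one, and the conditional expectation of $E_k$ is $P_{k-1}^\perp/(d-k+1)$. Hence $P_k^\perp/(d-k)$ is a martingale for $0\le k<d$, and
\begin{equation}\label{eq:isotropy}
\E[E_l\,|\,i_1,\dots,i_j]=\frac{P_j^\perp}{d-j}\qquad(0\le j<l\le d)\;.
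\end{equation}
In particular, $\E E_l=\one/d$.

\emph{One cut.} We claim that for Hermitian $X$ and $1\le k<d$,
\begin{equation}\label{eq:cut}
\E\,\|P_k^\perp XP_k\|_2^2\le\frac kd\,Q(X)\;.
\end{equation}
By~\eqref{eq:memory} we may take $X$ on $A$. Let $P_\wedge$ project onto the antisymmetric subspace of $k$ copies of $A$. For $\boldsymbol i=(i_1,\dots,i_k)$, let $\psi_{\boldsymbol i}=P_\wedge(v_{i_1}\otimes\cdots\otimes v_{i_k})$. The product $\prod_{j\le k}\|P_{j-1}^\perp v_{i_j}\|^2$ is the Gram determinant of the chosen vectors, which equals $k!\,\|\psi_{\boldsymbol i}\|^2$. The probability of $\boldsymbol i$ is therefore $\|\psi_{\boldsymbol i}\|^2/\binom dk$.

Let $X_j$ denote $X$ acting on copy $j$, and let $X_{\rm tot}=\sum_jX_j$. When nonzero, $\psi_{\boldsymbol i}$ is proportional to $e_1\wedge\cdots\wedge e_k$. The component of $X_{\rm tot}\psi_{\boldsymbol i}$ orthogonal to $\psi_{\boldsymbol i}$ consists of the orthogonal terms in which one $e_j$, $j\le k$, is replaced by one $e_l$, $l>k$, with coefficient $\langle e_l|X|e_j\rangle$. Thus, for every real $c$,
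\begin{equation}\label{eq:slater}
\|\psi_{\boldsymbol i}\|^2\,\|P_k^\perp XP_k\|_2^2\le\|(X_{\rm tot}-c)\psi_{\boldsymbol i}\|^2\;.
\end{equation}
Let $c_i$ be the minimizers in~\eqref{eq:residual} and put $r_i=(X-c_i)v_i$, so that $r_i\perp v_i$. With $c=\sum_jc_{i_j}$,
\[
(X_{\rm tot}-c)\psi_{\boldsymbol i}=P_\wedge\sum_{j=1}^kv_{i_1}\otimes\cdots\otimes r_{i_j}\otimes\cdots\otimes v_{i_k}\;.
\]
Define $N=\sum_i|r_i\rangle\langle r_i|$ and $R=\sum_i|r_i\rangle\langle v_i|$. Then $\Tr N=Q(X)$ and $\Tr R=0$. Summing~\eqref{eq:slater} over all $\boldsymbol i$ gives
\[
\E\,\|P_k^\perp XP_k\|_2^2\le\binom dk^{-1}\Tr\Big[P_\wedge\Big(\sum_jN_j+\sum_{j\ne l}R_jR_l^\dag\Big)\Big]\;.
\]
The state $P_\wedge/\binom dk$ has one-body marginals $\one/d$ and two-body marginals $(\one-\mathrm{swap})/(d(d-1))$. The right-hand side is therefore
\[
\frac kd\Tr N+\frac{k(k-1)}{d(d-1)}\big(|\Tr R|^2-\|R\|_2^2\big)\le\frac kd\,Q(X)\;,
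\]
which proves~\eqref{eq:cut}.

\emph{All cuts together.} Now let $X=\sqrt\rho$ on $AB$, and abbreviate $Q=Q(X)$. By~\eqref{eq:isotropy}, the number $\mu_j=\E\,\|E_lXE_j\|_2^2=\E\Tr[E_lXE_jX]$ is the same for all $l>j$. Inequality~\eqref{eq:cut} then reads
\begin{equation}\label{eq:partial}
\sum_{j\le k}\mu_j\le\frac{kQ}{d(d-k)}\qquad(1\le k<d)\;.
\end{equation}
With $L_j=XE_j$,
\[
\rho-\De(\rho)=\sum_j(L_jL_j^\dag-L_j^\dag L_j)=\frac12\sum_j\big[L_j-L_j^\dag,\;L_j+L_j^\dag\big]\;.
\]
H\"older's inequality gives $T(\rho,\De(\rho))\le\sum_j\|XE_j\|_2\,\|[X,E_j]\|_2$. We apply the Cauchy--Schwarz inequality with the weights $\theta_j=\sqrt{(d-j+1)/d}$:
\begin{equation}\label{eq:CS}
\big[\E\,T(\rho,\De(\rho))\big]^2\le\Big(\sum_j\theta_j^{-1}\,\E\|XE_j\|_2^2\Big)\Big(\sum_j\theta_j\,\E\|[X,E_j]\|_2^2\Big)\;.
\end{equation}
Since $\E\|XE_j\|_2^2=1/d$, the first factor is $d^{-1/2}\sum_{m=1}^dm^{-1/2}\le2$. Since $\|[X,E_j]\|_2^2=2\sum_{l\ne j}\|E_lXE_j\|_2^2$, the second factor equals
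\[
2\sum_{j<l}(\theta_j+\theta_l)\mu_j\le\frac4{\sqrt d}\sum_{j<d}\mu_j\,(d-j)\sqrt{d-j+1}\;.
\]
We have $m\sqrt{m+1}-(m-1)\sqrt m\le\frac32\sqrt m$, and hence $m\sqrt{m+1}\le\frac32\sum_{r=1}^m\sqrt r$. Using this with $m=d-j$, and then~\eqref{eq:partial}, the second factor is at most
\[
\frac6{\sqrt d}\sum_{k<d}\sqrt{d-k}\sum_{j\le k}\mu_j
\le\frac{6Q}d\sum_{m=1}^{d-1}\frac{1-m/d}{\sqrt{m/d}}
\le6Q\int_0^1\frac{1-s}{\sqrt s}\,ds=8Q\;.
\]
The product in~\eqref{eq:CS} is thus at most $16Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Combine Lemmas~\ref{lem:entropy} and~\ref{lem:round}, and note that $4\sqrt{4/\pi}<5$.
\end{proof}

\section{Stability for general priors and quantum discord}\label{sec:prior}

We now allow the prior to be any invertible state, such as a Gibbs state. It need not commute with the POVM, and its spectrum does not enter the bound.

\begin{framed}
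\begin{theorem}[General priors]\label{thm:prior}
For every measurement $\M$, prior $\gamma$, and $\varepsilon>0$, there is a random basis $\be$, depending only on these three objects, with the following property. For every memory $B$ and every state $\rho$ on $AB$ with $\Delta_{\M,\gamma}(\rho)\le\varepsilon$,
\[
\E\,T\big(\rho,\De(\rho)\big)\le20\,\varepsilon^{1/4}\;.
\]
\end{theorem}
\end{framed}

\begin{remark}
The prior has zero deficit, so it is nearly diagonal in the same random basis. This is the approximate counterpart of the fact that exactly macroscopic states commute with their prior~\cite{NWKB}.
\end{remark}

To return to the uniform prior, we precede $\M$ by a soft measurement of $\ln\gamma$ with resolution $\eta$. Soft measurements of almost commuting observables appear in~\cite{Hastings}. Here we need to know that the quadratic deficit controls the disturbance they cause.

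\begin{lemma}\label{lem:prior}
For every measurement $\M$, prior $\gamma$, and $0<\eta\le1$, there is a measurement $\M'$ such that, for all Hermitian $X$ on any $AB$,
\[
\sqrt{Q_{\M',u}(X)}\le\frac8\eta\sqrt{Q_{\M,\gamma}(X)}+\frac{2\eta}3\,\|X\|_2\;.
\]
\end{lemma}

\begin{proof}
We may assume $\Pi_i=|v_i\rangle\langle v_i|$. By~\eqref{eq:memory} and Minkowski's inequality, we may also take $X$ on $A$. Work in an eigenbasis of $\gamma$, with eigenvalues $e^{z_j}$, and define
\[
\overline X_{jl}=\frac{X_{jl}}{\cosh s_{jl}}\;,\qquad s_{jl}=\frac{z_j-z_l}4\;.
\]
Then $\overline X$ is Hermitian and $\widehat X=\frac12(\sqrt\gamma\,\overline X+\overline X\sqrt\gamma)$. Put $g_i=\langle v_i|\widehat X|v_i\rangle/q_i$, and define $a,b\ge0$ by
\begin{align*}
a^2&=\sum_{j,l}|X_{jl}|^2\tanh^2s_{jl}=\|X\|_2^2-\|\overline X\|_2^2\;,\\
b^2&=\sum_i\big\|(\overline X-g_i\sqrt\gamma)v_i\big\|^2=\|\overline X\|_2^2-\sum_iq_ig_i^2\;.
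\end{align*}
The last equality follows by expanding the square. Comparison with~\eqref{eq:QM} gives
\begin{equation}\label{eq:ab}
a^2+b^2=Q_{\M,\gamma}(X)\;.
\end{equation}
Moreover, $\|X-\overline X\|_2\le a$, because $(1-t)^2\le1-t^2$ for $t\in[0,1]$.

For $m\in\mathbb Z$, let $\phi_m(z)=\cos[\frac\pi2(z/\eta-m)]$ if $|z-m\eta|\le\eta$, and $\phi_m(z)=0$ otherwise. The vector $(\phi_m(z))_m$ is nonnegative, has unit length, and moves with speed $\pi/(2\eta)$. Using $\coth^2s\le1+s^{-2}$, we obtain
\begin{equation}\label{eq:window}
\sum_m\big(\phi_m(z_j)-\phi_m(z_l)\big)^2\le\min\Big\{2,\frac{4\pi^2s_{jl}^2}{\eta^2}\Big\}\le\Big(2+\frac{4\pi^2}{\eta^2}\Big)\tanh^2s_{jl}\;.
\end{equation}
Let $\Lambda_m=\phi_m(\ln\gamma)$. Finitely many of these operators are nonzero, and $\sum_m\Lambda_m^2=\one$. The vectors $\Lambda_mv_i$ thus define a rank-one POVM, which we take as $\M'$.

To bound~\eqref{eq:residual} for $\M'$, write
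\begin{align*}
(X-g_ie^{m\eta/2})\Lambda_mv_i={}&[X,\Lambda_m]v_i+\Lambda_m(X-\overline X)v_i\\
&+\Lambda_m(\overline X-g_i\sqrt\gamma)v_i+g_i\Lambda_m(\sqrt\gamma-e^{m\eta/2})v_i\;.
\end{align*}
We estimate the four terms in the norm $(\sum_{m,i}\|\cdot\|^2)^{1/2}$. By~\eqref{eq:window}, the first is at most $(2+4\pi^2/\eta^2)^{1/2}a\le6.5\,a/\eta$. The second is at most $a$, and the third equals $b$. By~\eqref{eq:ab}, these three sum to at most
\[
\frac{7.5\,a+b}\eta\le\frac8\eta\sqrt{Q_{\M,\gamma}(X)}\;.
\]
On the support of $\phi_m$ we have $|e^{z/2}-e^{m\eta/2}|\le(e^{\eta/2}-1)e^{z/2}\le\frac23\eta\,e^{z/2}$. The fourth term is therefore at most $\frac23\eta\,(\sum_iq_ig_i^2)^{1/2}\le\frac23\eta\|X\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prior}]
Applying Lemma~\ref{lem:round} to $\M'$ gives a random basis with
\begin{equation}\label{eq:master}
\E\,T\big(\rho,\De(\rho)\big)\le\frac{32}\eta\sqrt{Q_{\M,\gamma}(\sqrt\rho)}+\frac{8\eta}3
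\end{equation}
for all $\rho$. Take $\eta=4\varepsilon^{1/4}$; if this exceeds one, the theorem is trivial. By Lemma~\ref{lem:entropy}, the right-hand side is at most $(16/\sqrt\pi+32/3)\varepsilon^{1/4}<20\varepsilon^{1/4}$.
\end{proof}

For the prior $\gamma=\rho_A$, the deficit of a channel $A\to A'$ is the loss of mutual information $I(A{:}B)-I(A'{:}B)$. The \emph{quantum discord}~\cite{OZ,HV} is the least such loss caused by a measurement,
\[
\delta(\rho)=\inf_\M\big[I(A{:}B)_\rho-I(Y{:}B)_{\M(\rho)}\big]\;,
\]
where $Y$ is the outcome and the infimum runs over all POVMs on $A$.

\begin{corollary}[Faithfulness of discord]\label{cor:discord}
Every state $\rho$ on $AB$ satisfies $\Tcl(\rho)\le20\,\delta(\rho)^{1/4}$.
\end{corollary}

\begin{proof}
Restrict $A$ to the support of $\rho_A$. This leaves $\delta$ unchanged, and a basis of the support extends to a basis of $A$. For $\varepsilon>\delta(\rho)$, choose $\M$ with $\Delta_{\M,\rho_A}(\rho)\le\varepsilon$. Some realization of the basis in Theorem~\ref{thm:prior} gives $\Tcl(\rho)\le20\varepsilon^{1/4}$. Now let $\varepsilon$ decrease to $\delta(\rho)$.
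\end{proof}

Taking $\rho=\sum_xw_x\,\rho_x\otimes|x\rangle\langle x|$ gives the following special case.

\begin{corollary}[Stability of Holevo's bound]\label{cor:holevo}
Let $\{w_x,\rho_x\}$ be a finite ensemble with Holevo quantity $\chi$ and accessible information $I_{\rm acc}$. There is an orthonormal basis $\be$ such that
\[
\sum_xw_x\,T\big(\rho_x,\De(\rho_x)\big)\le20\,(\chi-I_{\rm acc})^{1/4}\;.
\]
\end{corollary}

\section{Stability for two observers and collective measurements}\label{sec:two}

The outcome of a measurement can be given to two observers at once. This is the only feature of measurements that Theorem~\ref{thm:prior} needs, and the observers may equally well receive quantum systems.

\begin{framed}
\begin{theorem}[Extension of Theorem~\ref{thm:prior}]\label{thm:two}
Let $\N$ be a channel from $A$ to $A_1A_2$, with marginal channels $\N_1$ and $\N_2$. For every prior $\gamma$ and $\varepsilon>0$ there is a random basis $\be$, depending only on $\N$, $\gamma$, and $\varepsilon$, such that for every memory $B$ and every state $\rho$ on $AB$,
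\[
\tfrac12\big[\Delta_{\N_1,\gamma}(\rho)+\Delta_{\N_2,\gamma}(\rho)\big]\le\varepsilon
\quad\Longrightarrow\quad
\E\,T\big(\rho,\De(\rho)\big)\le30\,\varepsilon^{1/4}\;.
\]
\end{theorem}
\end{framed}

\begin{remark}
For $\gamma=\rho_A$ this is a stable form of the no-local-broadcasting theorem~\cite{PHH,LS}: if $I(A_k{:}B)\ge I(A{:}B)-\varepsilon$ for both $k$, then $\Tcl(\rho)\le30\varepsilon^{1/4}$. By comparison, the objectivity theorem of~\cite{BPH} needs no entropic assumption, but it requires a number of observers that grows with $d$, and it yields a POVM rather than a basis.
\end{remark}

The reduction to a measurement uses an auxiliary lemma, proved in Appendix~\ref{app:tree}. It adapts the Kesten--Stigum second-moment calculation for reconstruction on trees~\cite{KS,JM}; see~\cite{FC} for quantum broadcasting models on trees.

\begin{lemma}\label{lem:tree}
For $\N$ and $\gamma$ as above and every $\kappa>0$, there is a measurement $\M$ on $A$ such that, for all Hermitian $X$ on any $AB$,
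\[
Q_{\M,\gamma}(X)\le2Q_{\N_1,\gamma}(X)+2Q_{\N_2,\gamma}(X)+\kappa\|X\|_2^2\;.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Take $\kappa=\varepsilon/2$. Lemmas~\ref{lem:entropy} and~\ref{lem:tree} give $Q_{\M,\gamma}(\sqrt\rho)\le(16/\pi+1/2)\varepsilon\le(2.4)^2\varepsilon$. Use~\eqref{eq:master} with $\eta=5\varepsilon^{1/4}$, the case $\eta>1$ being trivial. The resulting constant is $15.36+40/3<30$.
\end{proof}

Collective measurements on many copies lead to the \emph{regularized discord} $\delta^\infty(\rho)=\lim_n\frac1n\delta(\rho^{\otimes n})$. By subadditivity, the limit exists and equals the infimum over $n$.

\begin{corollary}[Faithfulness of regularized discord]\label{cor:reg}
Every state $\rho$ on $AB$ satisfies $\Tcl(\rho)\le30\,\delta^\infty(\rho)^{1/4}$.
\end{corollary}

\begin{proof}
As before, assume $\rho_A>0$ and take $\gamma=\rho_A$. Fix a measurement on $n$ copies of $A$, with outcome $Y$. For each $j\le n$, define a channel on $A$ as follows. Place the input in slot $j$, prepare $\rho$ in every other slot, and measure. Give $YB_{<j}$ to the first observer and $YB_{>j}$ to the second, copying the classical outcome. The systems $B_1,\dots,B_n$ are independent, so the chain rule gives
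\[
\sum_jI(YB_{<j}{:}B_j)=\sum_jI(YB_{>j}{:}B_j)=I(Y{:}B^n)\;.
\]
For some $j$, the mean of the two deficits is therefore at most $I(A{:}B)-\frac1nI(Y{:}B^n)$. Apply Theorem~\ref{thm:two}, and take the infimum over the measurement and over $n$.
\end{proof}

\begin{remark}
If $C$ purifies $\rho_{AB}$, the Koashi--Winter relation~\cite{KW} expresses the entanglement cost of $\rho_{BC}$ as $S(C)-S(BC)+\delta^\infty(\rho_{AB})$. Hence the entanglement cost exceeds the coherent information by at least $[\Tcl(\rho_{AB})/30]^4$, in every dimension.
\end{remark}

\section{Optimality and comparison with recoverability}\label{sec:opt}

Neither the exponents nor the randomness of the basis are artifacts of the proofs.

\begin{theorem}\label{thm:opt}
The following hold.
\begin{enumerate}
\item Already for $d=2$, the exponent $1/2$ in Theorem~\ref{thm:uniform}, and the exponent $1/4$ in Theorems~\ref{thm:prior} and~\ref{thm:two} and their corollaries, cannot be increased, whatever the constants.
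\item For every $d\ge2$ there are a coarse-graining and $d+1$ pure states, each with entropy gap $2\ln d/(d+1)$, such that for every fixed basis one of them has $T(\rho,\De(\rho))\ge\frac12(1-1/d)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Exponents.} For small $t>0$, let $\rho_\pm=\frac12(\one+t\sigma_3\pm t\sigma_1)$, where the $\sigma_k$ are the Pauli matrices. Dephasing a qubit with Bloch vector $r$ along the unit axis $n$ changes it by $\frac12\sqrt{|r|^2-(r\cdot n)^2}$ in trace distance. The Bloch vectors of $\rho_\pm$ are orthogonal and have length $\sqrt2\,t$. Thus, for every basis,
\[
\tfrac12\sum_\pm T\big(\rho_\pm,\De(\rho_\pm)\big)\ge\frac t{2\sqrt2}\;.
\]
A qubit of Bloch length $s$ has entropy $\ln2-\varphi(s)$, where $\varphi(s)=s^2/2+s^4/12+O(s^6)$. For the trivial POVM, the entropy gap of $\rho_\pm$ is $\varphi(\sqrt2\,t)=t^2+O(t^4)$. This settles Theorem~\ref{thm:uniform}. For the measurement of $\sigma_1$ and the prior $\gamma=\frac12(\rho_++\rho_-)$,
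\[
\Delta_{\M,\gamma}(\rho_\pm)=\varphi(\sqrt2\,t)-2\varphi(t)=t^4/6+O(t^6)\;.
\]
This settles Theorem~\ref{thm:prior} and, by copying the outcome, Theorem~\ref{thm:two}. The same number is an upper bound on $\delta^\infty\le\delta=\chi-I_{\rm acc}$ for the equiprobable ensemble, which settles the corollaries.

\emph{Fixed bases.} Take the $d+1$ unit vectors $\psi_x$ of a regular simplex, with inner products $-1/d$, and the POVM $\frac d{d+1}|\psi_x\rangle\langle\psi_x|$. For the state $\psi_x$, the ratio $p_i/V_i$ is $1$ if $i=x$ and $d^{-2}$ otherwise. The latter outcomes have total probability $1/(d+1)$, which gives the stated gap. In any basis, two of the $\psi_x$ have their largest overlap with the same basis vector. The sum of their projectors has operator norm $1+1/d$, so for one of them all squared overlaps are at most $\frac12(1+1/d)$. The claim follows from $T(|\psi\rangle\langle\psi|,\omega)\ge1-\langle\psi|\omega|\psi\rangle$.
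\end{proof}

By~\eqref{eq:BSS} and Pinsker's inequality, a small entropy gap makes $T(\rho,\rho_{\cg})$ small. One might hope to derive Theorem~\ref{thm:uniform} from this fact alone, or Corollary~\ref{cor:discord} from the approximate fixed-point property in~\cite{SW}. The next result, proved in Appendix~\ref{app:recovery}, rules out both.

\begin{framed}
\begin{theorem}[Recoverability in trace distance is not enough]\label{thm:recovery}
For every $\varepsilon>0$ there are a coarse-graining on some finite system and a finite family of states $\rho_x$ with $T(\rho_x,(\rho_x)_{\cg})\le\varepsilon$ for all $x$, such that for every family of commuting states $\omega_x$, the uniform average of $T(\rho_x,\omega_x)$ is at least $1-\varepsilon$.
\end{theorem}
\end{framed}

\section{Conclusion}

We have shown that the states which a general coarse-graining describes with a small entropy gap are nearly diagonal, in expected trace distance, in a common random basis. The bounds involve neither the dimension, nor the number of states or outcomes, nor the spectrum of the prior. They give stable versions, with optimal exponents, of the equality condition in Holevo's bound, of the characterization of zero discord, and of the entropic no-local-broadcasting theorem. Theorem~\ref{thm:recovery} shows that the entropy gap carries structural information which is lost when it is converted into a recovery error in trace distance.

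Our bounds are useful when the total gap is small. In thermodynamics one often knows only that the gap per particle is small. Whether a projective coarse-graining can then match the entropy density of a given POVM, on average over an ensemble, is a question that we leave open.

\begin{thebibliography}{99}\small
\bibitem{vN29} J.~von Neumann, Z.\ Phys.\ \textbf{57}, 30 (1929); English translation in Eur.\ Phys.\ J.\ H \textbf{35}, 201 (2010).
\bibitem{vN55} J.~von Neumann, \emph{Mathematical Foundations of Quantum Mechanics} (Princeton, 1955), Sec.~V.4.
\bibitem{SDA} D.~\v{S}afr\'anek, J.~M.~Deutsch, A.~Aguirre, Phys.\ Rev.\ A \textbf{99}, 012103 (2019).
\bibitem{ST} D.~\v{S}afr\'anek, J.~Thingna, Phys.\ Rev.\ A \textbf{108}, 032413 (2023).
\bibitem{BSS} F.~Buscemi, J.~Schindler, D.~\v{S}afr\'anek, \emph{Observational entropy, coarse-grained states, and the Petz recovery map: information-theoretic properties and bounds}, arXiv:2209.03803.
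\bibitem{NWKB} T.~Nagasawa, E.~Wakakuwa, K.~Kato, F.~Buscemi, \emph{Macroscopicity and observational deficit in states, operations, and correlations}, arXiv:2504.12738.
\bibitem{Holevo} A.~S.~Holevo, Probl.\ Inf.\ Transm.\ \textbf{9}, 177 (1973).
\bibitem{OZ} H.~Ollivier, W.~H.~Zurek, Phys.\ Rev.\ Lett.\ \textbf{88}, 017901 (2001).
\bibitem{HV} L.~Henderson, V.~Vedral, J.\ Phys.\ A \textbf{34}, 6899 (2001).
\bibitem{LS} S.~Luo, W.~Sun, Phys.\ Rev.\ A \textbf{82}, 012338 (2010).
\bibitem{BCFJS} H.~Barnum, C.~M.~Caves, C.~A.~Fuchs, R.~Jozsa, B.~Schumacher, Phys.\ Rev.\ Lett.\ \textbf{76}, 2818 (1996).
\bibitem{PHH} M.~Piani, P.~Horodecki, R.~Horodecki, Phys.\ Rev.\ Lett.\ \textbf{100}, 090502 (2008).
\bibitem{SW} K.~P.~Seshadreesan, M.~M.~Wilde, \emph{Fidelity of recovery, geometric squashed entanglement, and measurement recoverability}, arXiv:1410.1441.
\bibitem{Wilde} M.~M.~Wilde, \emph{Recoverability in quantum information theory}, Proc.\ R.\ Soc.\ A \textbf{471}, 20150338 (2015).
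\bibitem{Piani} M.~Piani, \emph{Hierarchy of efficiently computable and faithful lower bounds to quantum discord}, arXiv:1501.06855.
\bibitem{LW} M.~Lemm, M.~M.~Wilde, \emph{Information-theoretic limitations on approximate quantum cloning and broadcasting}, arXiv:1608.07569.
\bibitem{ILW} B.~Ibinson, N.~Linden, A.~Winter, Commun.\ Math.\ Phys.\ \textbf{277}, 289 (2008).
\bibitem{CSW} M.~Christandl, N.~Schuch, A.~Winter, Commun.\ Math.\ Phys.\ \textbf{311}, 397 (2012).
\bibitem{SBD} R.~Salzmann, B.~Bergh, N.~Datta, \emph{Robustness of fixed points of quantum channels and application to approximate quantum Markov chains}, arXiv:2405.01532.
\bibitem{FK} N.~Filonov, I.~Kachkovskiy, \emph{A Hilbert--Schmidt analog of Huaxin Lin's theorem}, arXiv:1008.4002.
\bibitem{BK} M.~Bansil, I.~Kachkovskiy, \emph{On almost commuting matrices with respect to the normalized Hilbert--Schmidt norm}, arXiv:2608.31000.
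\bibitem{KO} M.~Kotowski, M.~Oszmaniec, \emph{Pretty-good simulation of all quantum measurements by projective measurements}, arXiv:2501.09339.
\bibitem{HKPV} J.~B.~Hough, M.~Krishnapur, Y.~Peres, B.~Vir\'ag, Probab.\ Surveys \textbf{3}, 206 (2006).
\bibitem{DRVW} A.~Deshpande, L.~Rademacher, S.~Vempala, G.~Wang, Theory Comput.\ \textbf{2}, 225 (2006).
\bibitem{Petz} D.~Petz, Commun.\ Math.\ Phys.\ \textbf{105}, 123 (1986); Q.\ J.\ Math.\ \textbf{39}, 97 (1988).
\bibitem{Bai} G.~Bai, D.~\v{S}afr\'anek, J.~Schindler, F.~Buscemi, V.~Scarani, \emph{Observational entropy with general quantum priors}, Quantum \textbf{8}, 1524 (2024).
\bibitem{JRSWW} M.~Junge, R.~Renner, D.~Sutter, M.~M.~Wilde, A.~Winter, Ann.\ Henri Poincar\'e \textbf{19}, 2955 (2018).
\bibitem{Hastings} M.~B.~Hastings, \emph{Making almost commuting matrices commute}, arXiv:0808.2474.
\bibitem{BPH} F.~G.~S.~L.~Brand\~ao, M.~Piani, P.~Horodecki, Nat.\ Commun.\ \textbf{6}, 7908 (2015).
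\bibitem{KS} H.~Kesten, B.~P.~Stigum, Ann.\ Math.\ Statist.\ \textbf{37}, 1463 (1966).
\bibitem{JM} S.~Janson, E.~Mossel, Ann.\ Probab.\ \textbf{32}, 2630 (2004).
\bibitem{FC} B.~Fert\'e, X.~Cao, \emph{Quantum Darwinism-encoding transitions on expanding trees}, arXiv:2312.04284.
\bibitem{KW} M.~Koashi, A.~Winter, Phys.\ Rev.\ A \textbf{69}, 022309 (2004).
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:entropy}}\label{app:entropy}

Both sides are continuous in $\rho$, so we may assume $\rho>0$. Then also $\rho'=\N(\rho)>0$. Let $U$ be a Stinespring isometry of $\N$, write $\Delta=\Delta_{\N,\gamma}(\rho)$, and define
\[
H(z)=\rho'^{\,z}\,\gamma'^{-z}\,U\,\gamma^z\,\rho^{1/2-z}\;,\qquad g(z)=\Tr[H(0)^\dag H(z)]\;.
\]
The function $g$ is entire, and it is bounded on the strip $0\le\operatorname{Re}z\le1/2$. For real $t$ we have $\|H(it)\|_2=1$ and
\[
\|H(\tfrac12+it)\|_2^2=\Tr\big[\rho'\,\gamma'^{-1/2-it}\,\N(\gamma)\,\gamma'^{-1/2+it}\big]=1\;.
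\]
By the three-lines theorem, $|g|\le1$ on the strip. Hence $\xi=1-\operatorname{Re}g$ is nonnegative and harmonic there. Furthermore, $g(0)=1$ and
\[
g'(0)=\Tr[\rho'(\ln\rho'-\ln\gamma')]-\Tr[\rho(\ln\rho-\ln\gamma)]=-\Delta\;.
\]

The map $z\mapsto\tan[\pi(z-\frac14)]$ sends the open strip conformally onto the unit disk, and $1/4$ to the origin. For $0<x<1/4$, Harnack's inequality with $r=\tan(\frac\pi4-\pi x)$ gives
\[
\xi(x)\ge\frac{1-r}{1+r}\,\xi(\tfrac14)=\tan(\pi x)\,\xi(\tfrac14)\;.
\]
Dividing by $x$ and letting $x\to0$, we find $\xi(\frac14)\le\Delta/\pi$.

Finally, put $s=|g(\frac14)|\le1$. Two applications of the Cauchy--Schwarz inequality give
\[
s^2\le\|H(\tfrac14)\|_2^2=\Tr\big[\sqrt{\rho'}\,\K(\sqrt\rho)\big]\le\|\K(\sqrt\rho)\|_2\;.
\]
Therefore $Q_{\N,\gamma}(\sqrt\rho)\le1-s^4\le4(1-s)\le4\xi(\frac14)\le4\Delta/\pi$. \qed

\section{Proof of Lemma~\ref{lem:tree}}\label{app:tree}

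By~\eqref{eq:memory} we may work on the real Hilbert space of Hermitian operators on $A$, with $\langle X,X'\rangle=\Tr[XX']$. Let $\mathcal B$ be the channel from $A$ to two copies of $A$ given by $(\widetilde\N_1\otimes\widetilde\N_2)\circ\N$, followed by a swap with probability $1/2$. Both marginals of $\mathcal B$ equal
\[
\Phi=\tfrac12(\widetilde\N_1\N_1+\widetilde\N_2\N_2)\;,
\]
and $\Phi(\gamma)=\gamma$. Let $G=\frac12(\K_1^\dag\K_1+\K_2^\dag\K_2)$, where $\K_k$ is the map $\K$ associated with $\N_k$. Then $0\le G\le1$, and taking adjoints in~\eqref{eq:similar} gives
\begin{equation}\label{eq:intertwine}
\widehat{\Phi^\dag(Z)}=G\widehat Z\;.
\end{equation}

\emph{Correlation between the two outputs.} The state $\tau=\mathcal B(\gamma)$ is swap-invariant and has marginals $\gamma$. The map $\Psi(Z)=\gamma^{-1/2}\Tr_1[(Z\otimes\one)\tau]\gamma^{-1/2}$ is positive and unital, so its eigenvalues have modulus at most one. Since $\langle\widehat{Z'},\widehat{\Psi(Z)}\rangle=\Tr[\tau(Z\otimes Z')]$ is symmetric in $Z$ and $Z'$, the map $\Psi$ is self-adjoint for the inner product $\langle\widehat{Z'},\widehat Z\rangle$. Consequently,
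\begin{equation}\label{eq:sibling}
\Tr[\tau(Z\otimes Z)]\le\|\widehat Z\|_2^2
\end{equation}
for all Hermitian $Z$.

\emph{The measurement.} Fix a finite POVM $\{L_s\}$ that spans the Hermitian operators on $A$, and real linear functionals $y_s$ with $Z=\sum_sy_s(Z)L_s$. There is a finite constant $c$, which may depend on $d$ and $\gamma$, such that $\sum_sy_s(Z)^2\Tr[\gamma L_s]\le c\|\widehat Z\|_2^2$. Iterate $\mathcal B$ along a binary tree of depth $n\ge c/\kappa$, and measure $\{L_s\}$ on each of the $2^n$ leaves. This defines a finite POVM $\{\Pi_i\}$ on the root, with outcomes $i=(s_\ell)_\ell$. It does not depend on $X$, and we take it as $\M$.

\emph{An estimator.} Let $W=(2G^2-1)_+$ be the positive part of $2G^2-1$, so that $0\le W\le1$. On the range of $W$, the operator $G$ is invertible and $2G^2=1+W$. Given $X$, define $Z_k$ by $\widehat{Z_k}=G^{-k}WX$. By~\eqref{eq:intertwine}, $\Phi^\dag(Z_k)=Z_{k-1}$. Put $f_i=2^{-n}\sum_\ell y_{s_\ell}(Z_n)$. Each leaf receives the input through $\Phi^n$, so $\sum_if_i\Pi_i=Z_0$ and
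\begin{equation}\label{eq:first}
\sum_if_i\Tr[\Pi_i\widehat X]=\langle X,WX\rangle\;.
\end{equation}

We next bound the second moment of $f$ when the root, and hence every vertex, is in the state $\gamma$. A fraction $2^{-k}$ of the ordered pairs of leaves have ancestors that first differ at depth $k$. For such a pair, the expected product of the two terms of the sum is $\Tr[\tau(Z_k\otimes Z_k)]$. The remaining fraction $2^{-n}$ consists of pairs of equal leaves. By~\eqref{eq:sibling},
\begin{align}
\sum_iq_if_i^2&\le\sum_{k=1}^n2^{-k}\|\widehat{Z_k}\|_2^2+2^{-n}c\,\|\widehat{Z_n}\|_2^2\nonumber\\
&=\sum_{k=1}^n\langle X,W^2(1+W)^{-k}X\rangle+c\,\langle X,W^2(1+W)^{-n}X\rangle\nonumber\\
&\le\langle X,WX\rangle+\kappa\|X\|_2^2\;.\label{eq:second}
\end{align}
In the last step we summed the geometric series and used $w^2(1+w)^{-n}\le1/n$ on $[0,1]$.

Now insert $(\Tr[\Pi_i\widehat X])^2/q_i\ge2f_i\Tr[\Pi_i\widehat X]-q_if_i^2$ in~\eqref{eq:QM}. Together with~\eqref{eq:first} and~\eqref{eq:second}, this gives
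\[
Q_{\M,\gamma}(X)\le\langle X,(1-W)X\rangle+\kappa\|X\|_2^2\;.
\]
The lemma follows, because $1-W\le2(1-G^2)\le4(1-G)$ and $4\langle X,(1-G)X\rangle=2Q_{\N_1,\gamma}(X)+2Q_{\N_2,\gamma}(X)$. \qed

\section{Proof of Theorem~\ref{thm:recovery}}\label{app:recovery}

On each of $n$ qubits, measure the six-outcome POVM $\{(\one\pm\sigma_k)/6\}_{k=1,2,3}$. On one qubit, the map $\rho\mapsto\rho_{\cg}$ divides the Bloch vector by three. Let $x=(x_1,\dots,x_n)$, where each $x_l$ is one of the six signed coordinate vectors of $\mathbb R^3$. Fix an integer $m\ge1/\varepsilon$ and put
\[
\tau_{x,t}=\bigotimes_{l=1}^n\frac{\one+3^{-t}\,x_l\cdot\sigma}2\;,\qquad\rho_x=\frac1m\sum_{t=1}^m\tau_{x,t}\;.
\]
Coarse-graining sends $\tau_{x,t}$ to $\tau_{x,t+1}$. Hence $\rho_x-(\rho_x)_{\cg}=(\tau_{x,1}-\tau_{x,m+1})/m$, and $T(\rho_x,(\rho_x)_{\cg})\le\varepsilon$.

The square root of one factor of $\tau_{x,t}$ is $(\alpha_t\one+\beta_t\,x_l\cdot\sigma)/\sqrt2$, where $\alpha_t>\beta_t>0$, $\alpha_t^2+\beta_t^2=1$, and $2\alpha_t\beta_t=3^{-t}$. The average of its tensor square over $x_l$ is
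\[
\frac12\Big(\alpha_t^2\,\one+\frac{\beta_t^2}3\sum_k\sigma_k\otimes\sigma_k\Big)\;,
\]
a positive operator of norm $\frac12(1-\frac23\beta_t^2)$. For every basis $\be$ of the $n$ qubits, the uniform average over $x$ therefore satisfies
\[
\E_x\big\|\De(\sqrt{\tau_{x,t}})\big\|_2^2=\sum_{j=1}^{2^n}\langle e_je_j|\,\E_x\big[\sqrt{\tau_{x,t}}\otimes\sqrt{\tau_{x,t}}\big]\,|e_je_j\rangle\le\big(1-\tfrac23\beta_t^2\big)^n\;.
\]

Let the states $\omega_x$ commute, and let $\be$ diagonalize them. By the H\"older and Cauchy--Schwarz inequalities,
\[
F(\tau_{x,t},\omega_x)^2\le\big\|\tau_{x,t}^{1/4}\omega_x^{1/4}\big\|_2^2=\Tr\big[\sqrt{\tau_{x,t}}\sqrt{\omega_x}\big]\le\big\|\De(\sqrt{\tau_{x,t}})\big\|_2\;.
\]
The trace of the square root is subadditive on positive operators, so $F(\rho_x,\omega_x)\le\sum_tF(\tau_{x,t},\omega_x)$. Jensen's inequality now gives
\[
\E_x\,T(\rho_x,\omega_x)\ge1-\E_x\,F(\rho_x,\omega_x)\ge1-\sum_{t=1}^m\big(1-\tfrac23\beta_t^2\big)^{n/4}\;.
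\]
The right-hand side does not depend on the $\omega_x$, and it exceeds $1-\varepsilon$ for large $n$. \qed

\end{document}
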